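# The Exact Minimax Error of Jump Detection in Regression Surfaces With Corners and Junctions

Claude

*Autonomous unpublished manuscript*

A regression surface is observed with iid errors on an $n\times n$ grid, and its jump location curves are to be recovered in the Hausdorff distance. Qiu and Yandell (1997) gave the rate $n^{-1}\log n$. We find the optimal rate and its constant. We assume that the jumps are bounded away from zero and lie on finitely many curves, which meet at angles of at least $\theta>0$ and are otherwise separated. The tangents of the curves, and the surface between them, have a modulus of continuity $o(1/\log(1/t))$. For every small enough separation constant and every error distribution, the minimax risk is $(c(\theta)+o(1))/n$, where
$$c(\theta)=\tfrac12\sqrt{1+(1+\lfloor\cot\theta\rfloor)^2}\quad(\theta\le\pi/2),\qquad c(\theta)=\tfrac12\quad(\theta>\pi/2).$$
One detector attains this risk without knowing $\theta$, the number of curves, or the error distribution. For Gaussian errors and $\theta>\pi/2$, the condition on the modulus is also necessary.

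**Key Words:** Edge detection; Hausdorff distance; Jump location curves; Lattice points; Minimax constant; Singular points.

## 1. INTRODUCTION

The outlines of objects in a digital image and the fronts in a temperature field are curves along which a surface jumps. Such jump location curves (JLCs) often have corners and often meet one another. This article determines how accurately piecewise smooth JLCs can be located from $N=n^2$ noisy observations on a square grid. The error is the Hausdorff distance over the whole image, corners and junctions included. We call the length $1/n$ a pixel.

Qiu and Yandell (1997) compared the slopes of least squares planes in neighboring windows of width $k$. Their algorithm takes $O(Nk)$ operations. Their Theorem 2 states the almost sure rate $n^{-1}\log n$, for errors with finite variance and JLCs with finitely many singular points. Qiu (2002) and Kang and Qiu (2014) developed related detectors, which are consistent outside neighborhoods of the singular points. Other approaches use kernel contrasts (Müller and Song 1994; Bengs, Eulert, and Holzmann 2019), wavelets (Wang 1998), and robust smoothers (Garlipp and Müller 2007).

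The minimax theory goes back to Korostelev and Tsybakov (1993), who showed that on a regular grid the worst-case error cannot be of smaller order than $1/n$. The closest result to ours is that of Henneuse (2024). For Gaussian errors and jumps bounded away from zero, he obtained the rate $n^{-1}\sqrt{\log n}$, corners and junctions included. This rate is minimax over his class, which allows rougher curves than ours. Hall and Raimondo (1997, 1998) showed that the accuracy at a point of a smooth boundary depends on the arithmetic of its slope, and they obtained nearly optimal rates in the $L_1$ metric. With random design points the grid barrier disappears; see Kim and Ohn (2026) for piecewise smooth boundaries under the symmetric difference loss.

Image analysts have studied noise-free versions of the problem. Dorst and Smeulders (1984) described the lines that share a digitization, and Havelock (1989) studied the sets of indistinguishable positions of an object. Svane and du Plessis (2019) reconstructed smooth shapes to within one pixel from noise-free three-level images.

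In this article we remove the logarithmic factor and find the best constant. Suppose that the jumps are bounded away from zero and that the JLCs are smooth, separated curves meeting at angles of at least $\theta$, in the sense of Section 2. Then the minimax error is $c(\theta)+o(1)$ pixels. This is the same as without noise, and it holds for errors with no moments. For a fixed surface the same bound holds almost surely. It improves to half a pixel, however sharp the corners, unless a branch at some vertex points in one of finitely many lattice directions. The detector reports a bound on its own error, and its asymptotic cost is $O(N)$. We also find the smoothness of the curves that is necessary and sufficient for half-pixel accuracy under Gaussian noise.

Cusps and vanishing jumps are excluded here, although the statement of Qiu and Yandell does not mention them. Some such restriction is unavoidable: with a single cusp, no detector has any guaranteed rate (Proposition 1). Away from such points our bound still holds (Remark 3).

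Several ingredients are borrowed. Local line and junction templates appear in Donoho (1999) and Verbin and Zickler (2020). Retaining every model that passes a family of tests on local means follows Davies and Kovac (2001) and Frick, Munk, and Sieling (2014). Taking a center of the retained models is the principle of optimal recovery (Micchelli and Rivlin 1977). Our lower bounds adapt the shift and bump constructions of Korostelev and Tsybakov. The new steps are to show that the retained models differ by no more than the gaps of the lattice, and to solve the resulting centering problem at every junction.

Section 2 presents the model, the algorithm, and the theorems. Section 3 evaluates the constants in examples, and Section 4 discusses limitations. The proofs are in the Appendix.

## 2. JUMP DETECTION ALGORITHM

We observe
$$z_{ij}=f(i/n,j/n)+\epsilon_{ij},\qquad i,j=1,\dots,n.\tag{2.1}$$
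The errors are iid with a fixed but arbitrary distribution. The surface $f$ is defined on $Q=[0,1]^2$.

The union $\Gamma$ of the JLCs is nonempty and consists of finitely many regular $C^1$ arcs and closed curves. They meet themselves, each other, and $\partial Q$ only at end points of arcs. These end points are the *vertices*. Each arc end at a vertex is a *branch*, and its direction is the unit tangent pointing away from the vertex. Angles between directions lie in $[0,\pi]$.

Let $\omega$ be continuous, concave, and nondecreasing on $[0,\infty)$, vanishing only at $0$. For $0<\theta\le\pi$ and $0<\kappa\le1/4$, let $\mathcal F=\mathcal F(\theta,\omega,\kappa)$ be the class of surfaces that satisfy four conditions.

1. **(A1) Smoothness.** On each arc or closed curve, unit tangents at points an arc length $s$ apart differ by at most $\omega(s)$.
2. **(A2) Angles.** A vertex in the interior of $Q$ has at least two branches, and any two of them make an angle of at least $\theta$. If there are exactly two, their angle is at most $\pi-\kappa$.
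3. **(A3) Separation.** Call the vertices and the corners of $Q$ *nodes*. Distinct nodes are at least $\kappa$ apart. Two points of $\Gamma\cup\partial Q$ at distance $d\le\kappa$ are joined in $\Gamma\cup\partial Q$ by a path of length at most $d/\kappa$.
4. **(A4) Surface.** We have $|f|\le1/\kappa$, and $|f(x)-f(x')|\le\omega(|x-x'|)$ whenever the segment $[x,x']$ misses $\Gamma$. At each point of $\Gamma$ other than a vertex, $f$ has limits from the two sides, and they differ by at least $\kappa$.

Our main assumption on the modulus is
$$\omega(t)\log(1/t)\to0\qquad(t\to0).\tag{2.2}$$

**Remark 1.** Consider a bounded surface with bounded gradient off finitely many JLCs of bounded curvature. Suppose that its jumps are bounded away from zero, that no JLC has a free end, and that no branch makes a zero angle with another branch or with $\partial Q$. Such a surface belongs to some $\mathcal F$ with $\omega(t)=Mt$. Indeed, a vertex with just two opposite branches can be erased, and (A3) holds for small $\kappa$ by compactness.

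The constants depend on the gaps in the lattice. Write $x\times y=x_1y_2-x_2y_1$. If a unit vector $e$ equals $u/|u|$, where $u\in\mathbb Z^2$ has coprime coordinates, put $w(e)=1/|u|$. Otherwise put $w(e)=0$. The set $\{q\times e:q\in\mathbb Z^2\}$ is $w(e)\mathbb Z$ in the first case and is dense in the second. For directions $e,e'$ at an angle $\phi\in(0,\pi/2]$, let
$$\rho(e,e')=\frac{\sqrt{w(e)^2+w(e')^2+2w(e)w(e')\cos\phi}}{2\sin\phi}.\tag{2.3}$$
For a finite union $K$ of rays from the origin, let $\rho(K)$ be the minimum of (2.3) over the pairs of its rays at an angle of at most $\pi/2$. If there is no such pair, let $\rho(K)=1/2$.

The branch directions at a vertex $v$ define such a union $K_v$. Let $c_\Gamma$ be the largest of $1/2$ and the numbers $\rho(K_v)$ at the interior vertices. Finally, let
$$c(\theta)=\begin{cases}\frac12\sqrt{1+(1+\lfloor\cot\theta\rfloor)^2},&0<\theta\le\pi/2,\\[2pt] \frac12,&\pi/2<\theta\le\pi.\end{cases}\tag{2.4}$$

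The detector uses an integer window radius $k=k_n$ and a tolerance $\delta=\delta_n>0$ such that
$$\delta\to0,\qquad \exp(1/\delta)\log n\le k\le(\log n)^3,\qquad k\,\omega(k/n)=o(\delta).\tag{2.5}$$
We put $\ell=\sqrt{k\log n}$.

**Remark 2.** The choice $k=\lceil(\log n)^2\rceil$, $\delta=1/\log\log n$ satisfies (2.5) for every Hölder modulus. For a general $\omega$ satisfying (2.2), take $k=\lceil\lambda\log n\rceil$ and $\delta=1/\log\lambda$, where $\lambda=\min\{(\omega(n^{-1/2})\log n)^{-1/2},\log n\}$.

We describe the detector in pixel units. The design points are then $\{1,\dots,n\}^2$, and the image is $Q_n=[0,n]^2$. Let $B(x,t)$ be the closed disc with center $x$ and radius $t$, and let $\mathbb G=k^{-1}\mathbb Z^2$. The window at a design point $p$ is $W_p=B(p,k)$.

A *test set* at $p$ is a set $T$ of at least $\ell$ points, obtained by intersecting the design points in $W_p$ with four closed half-planes. Let $\bar Y_T$ be the mean of $Y_{ij}=\arctan z_{ij}$ over $T$.

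A *template* at $p$ is a guess at the local shape of the JLCs. It is built from a point $v\in\mathbb G\cap B(p,k^2)$ and from directions whose polar angles are multiples of $\pi/k^2$. There are four types.

- The empty set.
- A line through $v$.
- An *interior star* with apex $v$. This is a union of $m\ge2$ rays from $v$ at mutual angles of at least $\delta$. If $m=2$, the angle is at most $\pi-\delta$.
- A *boundary star* with apex $v\in\partial Q_n$, where $v$ is a corner of $Q_n$ or is at least $k^3$ from every corner. Let $C_v$ be the closed quadrant or half-plane that agrees with $Q_n$ near $v$. The star is a union of $m\ge1$ rays from $v$ in $C_v$. They make angles of at least $\delta$ with each other and with the two half-lines of $\partial C_v$ that start at $v$.

Lines and interior stars are used only when $W_p$ misses $\partial Q_n$. The *sectors* of a template $S$ are the components of its complement in the plane, or in $C_v$ for a boundary star. Two sectors are *adjacent* if they lie on the two sides of a ray or line of $S$. A test set *belongs* to a sector if all its points lie in that sector at distance more than $\delta$ from $S$.

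We *accept* $S$ if, for all test sets $T,T'$ at $p$,
$$\begin{aligned}|\bar Y_T-\bar Y_{T'}|&\le\delta&&\text{when they belong to the same sector,}\\ |\bar Y_T-\bar Y_{T'}|&>\delta&&\text{when they belong to adjacent sectors.}\end{aligned}\tag{2.6}$$
Let $\mathcal A_p$ be the set of accepted templates. A *candidate* at $p$ is a point $x\in\mathbb G\cap(p+[-1,0]^2)$ within $\delta$ of some $S\in\mathcal A_p$.

The candidates form a thick set. We thin it by moving each candidate to a point that is close both to it and to every accepted template. Put
$$r(p,x)=\min_{y\in\mathbb G\cap W_p}\ \max\Big\{|x-y|,\ \max_{S\in\mathcal A_p}d(y,S)\Big\},\tag{2.7}$$
and let $y(p,x)$ be the lexicographically first minimizer.

### 2.1 SUMMARY OF THE ALGORITHM

1. Divide the design into square *blocks* with $\lceil\sqrt k\rceil$ points on a side, discarding incomplete ones. Compute the mean of $Y$ on each block.
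2. Divide the design also into square *tiles* with $k$ points on a side, keeping incomplete ones. Assign each block to the tile containing its lower left point. Skip a tile if the block means in it and its eight neighbors have range at most $\delta$.
3. At each design point $p$ of the remaining tiles, find $\mathcal A_p$ by (2.6) and list the candidates.
4. Move each candidate by (2.7).
5. Report the set $\hat\Gamma$ of all points $y(p,x)/n$, and the error bound $\hat r=\delta+\max_{p,x}r(p,x)$. If there is no candidate, report $\hat\Gamma=Q$ and $\hat r=\infty$.

Steps 1 and 2 only save work: for large $n$ they remove no candidate. We write $d_H$ for the Hausdorff distance.

**Theorem 1.** *In model (2.1), let the error distribution be arbitrary, and let $k$ and $\delta$ satisfy (2.5).*

*(a) There are numbers $\zeta_n\to0$ such that, for every $a>0$,*
$$\inf_{f\in\mathcal F}P\big\{\,n\,d_H(\hat\Gamma,\Gamma)\le\hat r\le c(\theta)+\zeta_n\,\big\}=1-O(n^{-a}).$$

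*(b) For every $f\in\mathcal F$,*
$$\limsup_{n\to\infty}\,n\,d_H(\hat\Gamma,\Gamma)\le c_\Gamma\le c(\theta),\quad a.s.$$

*(c) For every $f\in\mathcal F$, the number of operations on real numbers is $O(N)$, a.s.*

To state optimality, define
$$R_n=\inf_{\tilde\Gamma}\ \sup_{f\in\mathcal F}E\,d_H(\tilde\Gamma,\Gamma).$$
The infimum is over all estimators whose values are nonempty compact sets. They may depend on $\mathcal F$ and on the error distribution. Below, $\kappa_0(\theta)>0$ depends only on $\theta$.

**Theorem 2.** *If (2.2) holds and $\kappa\le\kappa_0(\theta)$, then for every error distribution*
$$\lim_{n\to\infty}nR_n=c(\theta).$$
*The detector $\hat\Gamma$ attains this limit.*

**Theorem 3.** *Let the errors be $N(0,\sigma^2)$ with $\sigma>0$, and let $\theta>\pi/2$ and $\kappa\le\kappa_0(\theta)$. Then $nR_n\to1/2$ if and only if (2.2) holds. If $\limsup_{t\to0}\omega(t)\log(1/t)=\infty$, then $\limsup nR_n=\infty$.*

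The upper bound rests on three facts. First, the true JLCs are straight to within $o(1)$ pixels in a window, so some accepted template is close to them. Second, a long strip of direction $e$ that is wider than $w(e)$ contains many design points. Corresponding rays of two accepted templates therefore cannot be more than $w(e)+o(1)$ apart. Third, these constraints confine a vertex to a small polygon, and (2.4) is the largest possible error after centering.

**Remark 3.** At a given pixel, the proof uses (A1)–(A4) only within distance $O(k/n)$. Suppose that a surface is as in Remark 1, except at finitely many cusps or points where the jump vanishes. Outside any fixed neighborhood of these points, the distances from points of $\hat\Gamma$ to $\Gamma$, and from points of $\Gamma$ to $\hat\Gamma$, still obey Theorem 1(b), with $c_\Gamma$ computed from the other vertices.

At a cusp itself no rate can be guaranteed, even for a fixed surface.

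**Proposition 1.** *Take any error distribution, any estimator $\tilde\Gamma$, and any positive sequence $r_n\to0$. There is a surface with values $0$ and $1$, whose JLCs are two $C^2$ arcs meeting in one cusp, for which $d_H(\tilde\Gamma,\Gamma)$ is not $O_P(r_n)$.*

In particular, Theorem 2 of Qiu and Yandell (1997) must be read either as excluding cusps or as holding away from the singular points.

## 3. NUMERICAL VALUES OF THE CONSTANTS

### 3.1 THE WORST CASE AT A GIVEN ANGLE

The function $c$ is a staircase, and $c(\theta)\sim1/(2\theta)$ as $\theta\to0$. Its first values are as follows.

| Range of $\theta$ | $c(\theta)$, in pixels | Least favorable shape |
|---|---|---|
| $\theta>\pi/2$ | $1/2$ | horizontal line |
| $0\le\cot\theta<1$ | $\sqrt2/2\approx.707$ | corner with directions $(1,0),(0,1)$ |
| $1\le\cot\theta<2$ | $\sqrt5/2\approx1.118$ | corner with directions $(1,0),(1,1)$ |
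| $2\le\cot\theta<3$ | $\sqrt{10}/2\approx1.581$ | corner with directions $(1,0),(2,1)$ |

### 3.2 SOME PARTICULAR SURFACES

The simulation example of Qiu and Yandell has the single JLC $y=.5-(x-.5)^2$ with jump $1$. Here $c_\Gamma=1/2$, so their bound of $O(\log n)$ pixels becomes $1/2+o(1)$ pixels.

A rectangle with sides parallel to the axes has $c_\Gamma=\sqrt2/2$. After a rotation by $\pi/4$ it has $c_\Gamma=1/2$.

Additional branches can make a vertex easier to locate. Where a horizontal, a vertical, and two diagonal lines cross, the two diagonals give $\rho(K_v)=1/2$. A corner formed by just two neighboring rays of this junction has $\rho(K_v)=\sqrt5/2$.

In general, $\rho(e,e')\le(w(e)+w(e'))/(2\sin\phi)$, and only finitely many directions have $w(e)>(\sin\phi)/2$. Hence a fixed configuration of JLCs has $c_\Gamma=1/2$ in all but finitely many orientations.

## 4. SOME CONCLUDING REMARKS

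Under (A1)–(A4) and (2.2), the first-order minimax error is determined by the grid and the smallest angle. The noise, the size of the jumps, and the curvature affect only the remainder.

The results are asymptotic, and we have not obtained the order of that remainder. The search in Step 3 is exhaustive. Although its cost is eventually $o(N)$, it would be prohibitive at ordinary image sizes, so a practical version needs a faster way to describe $\mathcal A_p$. The corresponding constants for edges and corners in three dimensions are not determined here.

## A. APPENDIX

Sections A.1–A.4 use pixel units. Statements hold for large $n$, and order symbols are uniform over $f\in\mathcal F$, the point $p$, and the data. From (2.5),
$$1/\delta\le\log k,\qquad \ell\le k,\qquad \delta^4\ell/\log n\to\infty,\qquad \delta k/\ell\to\infty.\tag{A.1}$$

### A.1 THE TRUE CONFIGURATION IS ACCEPTED

Let $E_n$ be the event that $|\bar Y_T-E\bar Y_T|\le\delta^2$ for every test set at every design point. Half-planes cut at most $N^2$ different subsets from $N\ge2$ points, so there are at most $N^9$ test sets. By Hoeffding (1963), the mean of $m$ independent variables with values in an interval of length $\pi$ deviates from its expectation by more than $t$ with probability at most $2\exp(-2mt^2/\pi^2)$. Hence, for every $a>0$,
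$$P(E_n^c)\le2N^9\exp(-2\ell\delta^4/\pi^2)=O(n^{-a}).\tag{A.2}$$

**Lemma 1.** *On $E_n$, each $\mathcal A_p$ contains a template $S^0$ such that $n\Gamma\cap W_p$ lies within $o(\delta)$ of $S^0$, and $S^0\cap W_p$ lies within $o(\delta)$ of $n\Gamma$. If $S^0$ is an interior or a boundary star, its directions are within $o(1)$ of the branch directions at an interior or a boundary vertex, respectively.*

*Proof.* Regard $\Gamma\cup\partial Q$ as a graph on the nodes. The lengths of its edges and closed curves are bounded below. This follows from (A3) for an edge with distinct ends, and from (A1) otherwise, since the tangent must then turn by at least a right angle.

Suppose that two edges leave a node at an angle $\phi$. The points at a small arc length $s$ along them are at distance $(2\sin(\phi/2)+o(1))s$, and their path distance is $2s$. So (A3) gives
$$\phi\ge2\kappa.\tag{A.3}$$

Let $\mu(t)=E\arctan(t+\epsilon_{11})$. Its derivative is continuous and lies in $(0,1]$, so it is bounded away from zero on $[-1/\kappa,1/\kappa]$. Thus a template is accepted on $E_n$ if the following holds for the points of $W_p\cap Q_n$ more than $\delta$ away from it: the surface varies by $o(\delta)$ within each sector, and differs by at least $\kappa-o(1)$ between adjacent sectors.

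If $n\Gamma$ misses $W_p$, the surface varies by at most $\omega(2k/n)=o(\delta)$ on the convex set $W_p\cap Q_n$. We then take $S^0=\emptyset$.

Suppose that $n\Gamma$ meets $W_p$. If a vertex lies within $10k/\kappa$ of $p$, call it $v$ and put $h=20k/\kappa$. Otherwise take any $v\in n\Gamma\cap W_p$ and put $h=3k$. By (A3), each point of the graph in $B(v,2h)$ is joined to $v$ by a path of length at most $2h/\kappa$. In both cases this path meets no node other than $v$. So within $B(v,2h)$ the graph consists only of initial pieces of the curves leaving $v$. In particular, $B(v,2h)$ misses $\partial Q_n$ unless $v\in\partial Q_n$.

Parametrize such a piece $\gamma$ by arc length, with initial direction $e$. By (A1) and the concavity of $\omega$,
$$|\gamma'(s)-e|=o(1),\qquad|\gamma(s)-v-se|=O(k\omega(k/n))=o(\delta),\qquad0\le s\le2h/\kappa.$$
Take the tangent line or the union of tangent rays of $n\Gamma$ at $v$. Round its directions, and round $v$ to a point $v'\in\mathbb G$, keeping it on $\partial Q_n$ if it is there. This moves points within $O(k)$ of $v$ by $O(1/k)=o(\delta)$. By (A2), (A3), and (A.3), the result is a template $S^0$. It has the stated approximation properties, and $W_p\subset B(v',h)$.

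Consider two points of $B(v',h)$ in one sector, both more than $\delta$ from $S^0$. Move each radially away from $v'$ to the circle of radius $h$. This does not decrease its distance from $S^0$. Join the resulting points within the sector by at most four chords, each subtending at most $\pi/2$. The whole path lies in $Q_n$ and stays more than $\delta/2$ from $S^0$, so it misses $n\Gamma$. By (A4), the surface differs at the two points by at most $6\omega(2h/n)=o(\delta)$.

For adjacent sectors, take the segment of length $4\delta$ perpendicular to their common ray and centered on it at distance $h/2$ from $v'$. It crosses $n\Gamma$ exactly once, transversally. Its ends lie in the two sectors at distance $2\delta$ from $S^0$, and the surface differs there by at least $\kappa-o(1)$. With the preceding paragraph, this shows that $S^0$ is accepted. ∎

### A.2 COMPARISON OF ACCEPTED TEMPLATES

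This section is deterministic and uses only (2.6). We need the following observation.

**(F)** Let $S$ be a star. A disc in $W_p$ of radius $t$, centered more than $4t/\delta$ from the apex, is seen from the apex under an angle less than $\delta$. If it meets $S$, it therefore meets $S$ in a single chord and lies in the interior of $Q_n$.

**Lemma 2.** *If $S,S'\in\mathcal A_p$, every point of $S\cap B(p,k/2)$ is within $k^{0.6}$ of $S'$. Moreover, if $S$ meets $B(p,k/2)$, the tile of $p$ is not skipped.*

*Proof.* From the given point, move a distance $k^{0.6}/2$ along $S$, away from the apex if there is one. Let $D$ be the disc of radius $10\sqrt k$ about the new point. By (F), $D\subset W_p\cap Q_n$ and $S\cap D$ is a diameter.

Each half of $D$ contains a block at distance more than $1$ from the boundary of that half. These two blocks are test sets belonging to adjacent sectors of $S$, so their means differ by more than $\delta$. Hence the tile of $p$ is not skipped. If $S'$ missed $D$, the two blocks would belong to one sector of $S'$, contradicting (2.6). ∎

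**Lemma 3.** *If there is a candidate at $p$, one of the following holds.*

**Case I.** *The accepted templates are all interior stars or all boundary stars. Their apexes lie in $B(p,0.35k)$, within $2k^{0.7}$ of each other. They have the same number of rays, which can be labeled so that corresponding directions differ by $O(k^{-0.3})$.*

**Case II.** *The disc $B(p,\delta k/20)$ lies in the interior of $Q_n$. Each accepted template meets it in one chord, which passes within $2k^{0.6}$ of $p$. The directions of these chords differ by $O(k^{-0.3})$.*

*Proof.* Some accepted template meets $B(p,3)$. By Lemma 2, all of them pass within $2k^{0.6}$ of $p$.

Suppose first that an accepted star $S$ has its apex $v$ in $B(p,k/3)$. Let $S'\in\mathcal A_p$.

If $S$ is an interior star, two of its directions $e,e'$ make an angle in $[\delta,\pi-\delta/2]$. With $t=k^{0.65}$, the triangle with corners $v$, $v+te$, $v+te'$ has width at least $(t/2)\sin(\delta/2)>2k^{0.6}$ in every direction. By Lemma 2, $S'\cap B(v,2t)$ is not contained in a line. By (F), $S'$ is a star with apex within $8t/\delta\le k^{0.7}$ of $v$. It is an interior star because $W_p$ misses $\partial Q_n$.

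If $S$ is a boundary star, then $W_p$ meets $\partial Q_n$, so $S'$ is also a boundary star. The disc $B(v,k^{0.6})$ meets both $S'$ and $\partial Q_n$. By (F), the apex of $S'$ is again within $k^{0.7}$ of $v$.

Now apply Lemma 2 to the point at distance $k/10$ from the apex on each ray. Every direction of either star is within $O(k^{-0.3})=o(\delta)$ of a direction of the other. The directions of one star are at least $\delta$ apart, so this correspondence is a bijection. This is Case I.

If no accepted star has its apex in $B(p,k/3)$, then (F) applies to $B(p,\delta k/20)$ and gives the chords. Apply Lemma 2 to the two points of a chord at distance $\delta k/40$ from $p$. It shows that the directions differ by $O(k^{-0.4}/\delta)=O(k^{-0.3})$. This is Case II. ∎

**Lemma 4.** *For a unit vector $e$ and $\eta>0$, there is a length $L$ with the following property. Every rectangle of length $L$ and width $w(e)+\eta$, whose lengthwise direction is close enough to $e$, has a point of $\mathbb Z^2$ in its interior.*

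*Proof.* Every open strip of direction $e$ and width $w(e)+\eta/2$ contains a lattice point. Let $O_j$ be the set of centers for which the open rectangle with this direction and width, and with length $j$, contains a lattice point. The sets $O_j$ are open, increasing, and $\mathbb Z^2$-periodic, and they cover the plane. By compactness of the torus, some $O_j$ is the whole plane. Take $L=j+1$. The larger rectangle still contains the concentric smaller one after a small rotation. ∎

The next lemma sharpens Lemma 3 to the scale of the lattice gaps. Consider a sequence of sample sizes, data sets, and points $p$ along which the same case of Lemma 3 holds. In Case I, suppose that the number of rays is constant and that the $i$th directions converge to $e_i$. In Case II, suppose that the chord directions converge to $e_1$.

**Lemma 5.** *Along this sequence, the following holds uniformly over $S,S'\in\mathcal A_p$.*

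*In Case I, each point of the $i$th ray of $S$ within $k/2$ of its apex is within $w(e_i)+o(1)$ of the line carrying the $i$th ray of $S'$.*

*In Case II, each point of the chord of $S$ within $\delta k/40$ of $p$ is within $w(e_1)+o(1)$ of the line carrying the chord of $S'$.*

*Proof.* Write $w=w(e_i)$, with $i=1$ in Case II. Choose orthonormal coordinates $(s,t)$ with the $s$-axis along the ray or chord of $S$. In Case I, put the origin at the apex and let $I=[k^{0.9},k/2]$. In Case II, put it at the point of the chord nearest $p$ and let $I=[-\delta k/40,\delta k/40]$. The corresponding line of $S'$ is the graph of an affine function $g$, and $g=O(k^{0.7})$ on $I$.

Let $\Pi=I\times[-k^{0.8},k^{0.8}]$. The $1$-neighborhood of $\Pi$ lies in $W_p$ and in the interior of $Q_n$, and it meets no other ray of $S$ or $S'$. In Case I this holds because, seen from either apex, it is within an angle $O(k^{-0.1})=o(\delta)$ of the $i$th ray. In Case II it holds because the neighborhood lies in $B(p,\delta k/20)$.

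Suppose that $\max_I|g|\ge w+3\eta$ for some fixed $\eta>0$ and some pairs $S,S'$ along a subsequence. After reflecting $t$ if necessary, $g$ equals $\max_I|g|$ at an end of $I$. Since $g$ is affine, $g\ge w+2\eta$ on a subinterval $J$ of length $\eta|I|/(2w+6\eta)$. Let $T$ and $T'$ be the sets of design points in
$$J\times[\eta/2,\ w+3\eta/2]\qquad\text{and}\qquad J\times[-k^{0.8},\,-k^{0.8}/2].$$
By Lemma 4, each has at least $\lfloor|J|/L\rfloor$ points. This exceeds $\ell$ by (A.1), so both are test sets. Both are more than $\delta$ from $S$ and from $S'$.

They lie on opposite sides of the $s$-axis, so they belong to adjacent sectors of $S$. They both lie below the graph of $g$ in $\Pi$, so they belong to one sector of $S'$. This contradicts (2.6).

Hence $\max_I|g|\le w+o(1)$. In Case I the slope of $g$ is then $O(1/k)$, so the bound extends from $I$ to $[0,k/2]$. ∎

### A.3 CENTERING A STAR

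**Lemma 6.** *Let $K$ be a union of $m\ge2$ rays from the origin with distinct directions $e_1,\dots,e_m$, and suppose that $K$ is not a line. Let $V$ be a nonempty compact set such that*
$$|(v-v')\times e_i|\le w(e_i)\qquad\text{for all }v,v'\in V\text{ and all }i.\tag{A.4}$$
*Then there is a point $v_*$ with $d_H(v_*+K,v+K)\le\rho(K)$ for all $v\in V$.*

*Proof.* Write $w_i=w(e_i)$. If $e_1,e_2$ make an angle $\phi\in(0,\pi)$, then (A.4) places $V$ in a parallelogram
$$v_*+\Big\{ae_1+be_2:\ |a|\le\frac{w_2}{2\sin\phi},\ |b|\le\frac{w_1}{2\sin\phi}\Big\}.\tag{A.5}$$
When $\phi\le\pi/2$, all its points are within $\rho(e_1,e_2)$ of $v_*$. Since $d_H(v_*+K,v+K)\le|v-v_*|$, the lemma follows whenever some pair has an angle of at most $\pi/2$.

Now suppose that all angles exceed $\pi/2$. Then $m$ is $2$ or $3$, and all angles are less than $\pi$. We first choose $v_*$ so that
$$|(v-v_*)\times e_i|\le1/2\qquad\text{for all }v\in V\text{ and all }i.\tag{A.6}$$
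For $m=2$, take the center of (A.5). This gives the stronger bounds $w_i/2$.

For $m=3$, there are $\lambda_i>0$ with $\sum\lambda_ie_i=0$. No two directions are parallel or perpendicular, so at most one is along an axis and at most one is diagonal. We may therefore assume that $w_3\le1/\sqrt5<1/2$.

Let $a_i$ and $b_i$ be the minimum and maximum of $v\times e_i$ on $V$. Let $\bar v$ be the midpoint of a maximizer for $i=1$ and a maximizer for $i=2$. Then $\bar v\times e_i\ge b_i-1/2$ for all three $i$. Hence $\sum\lambda_i(b_i-1/2)\le0$. In the same way, $\sum\lambda_i(a_i+1/2)\ge0$.

The intervals $[b_i-1/2,\,a_i+1/2]$ are nonempty, so they contain numbers $s_i$ with $\sum\lambda_is_i=0$. This relation makes the system $v_*\times e_i=s_i$, $i=1,2,3$, solvable. Its solution satisfies (A.6).

It remains to show that $d(y,K)\le1/2$ for $y\in z+K$, where $z=\pm(v-v_*)$ and $v\in V$. Relabel so that $y=z+te_1$ with $t\ge0$. If $y\cdot e_1\ge0$, then $d(y,K)\le|y\times e_1|=|z\times e_1|\le1/2$.

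Suppose that $y\cdot e_1<0$. For $j\ne1$, write $z=a_0e_1+be_j$ and $y=ae_1+be_j$, so that $a\ge a_0$.

- If $a\le0$, then $|y\times e_j|\le|z\times e_j|$.
- If $a>0$, then $y\cdot e_1<0$ forces $a<b$. Hence $|y\times e_j|\le|z\times e_1|$ and $y\cdot e_j>0$.

In both cases $|y\times e_j|\le1/2$. So $d(y,K)\le1/2$ if $y\cdot e_j\ge0$ for some $j$. When $m=3$, such a $j$ exists because $\sum\lambda_ie_i=0$.

The remaining possibility is that $m=2$ and both $y\cdot e_1$ and $y\cdot e_2$ are negative. Then $a\le0$, so $|y\times e_i|\le w_i/2$ for $i=1,2$. The point $y$ lies in a cone of opening $\pi-\phi$ bounded by normals to $e_1$ and $e_2$. Let $\beta_1,\beta_2$ be its angles with these normals. Then
$$|y|\cos\beta_i\le w_i/2,\qquad\beta_1+\beta_2=\pi-\phi<\pi/2.$$
It suffices to find $i$ with $\cos\beta_i\ge w_i$, for then $d(y,K)\le|y|\le1/2$. If neither direction is along an axis, both $w_i$ are at most $1/\sqrt2$, and the smaller $\beta_i$ will do. If $e_1$, say, is along an axis, then $\cos\beta_2\ge|e_1\cdot e_2|\ge w_2$. The last step holds because either $w_2=0$ or $e_1\cdot e_2$ is a nonzero integer multiple of $w_2$. ∎

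**Lemma 7.** *If all angles of $K$ are at least $\theta$, then $\rho(K)\le c(\theta)$.*

*Proof.* The function $c$ is nonincreasing and at least $1/2$. So it suffices to show that, for directions $e,e'$ at an angle $\phi\le\pi/2$,
$$4\rho(e,e')^2\le1+M^2,\qquad M=1+\lfloor\cot\phi\rfloor.$$
If $w(e)+w(e')\le1$, the left side is at most $1/\sin^2\phi=1+\cot^2\phi<1+M^2$.

Otherwise both directions come from integer vectors $u,u'$ with coprime coordinates, and
$$2\rho(e,e')=|u+u'|/|u\times u'|.$$
If one of them is along an axis, a symmetry of the lattice gives $u=(1,0)$ and $u'=(a,b)$ with $a\ge0$ and $b\ge1$. Since $a/b=\cot\phi<M$, we have $a+1\le bM$. Hence $4\rho^2=1+((a+1)/b)^2\le1+M^2$.

Suppose that neither is along an axis. Both $2/\sqrt5$ and $1/\sqrt2+1/\sqrt{13}$ are less than $1$. Up to symmetry, therefore, $u=(1,1)$ and $u'$ is one of
$$(1,-1),\quad(2,-1),\quad(3,-1),\quad(2,1),\quad(3,1).$$
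The values of $4\rho^2$ are $1,1,1,13,5$, and those of $1+M^2$ are $2,2,2,17,10$. ∎

### A.4 PROOF OF THEOREM 1

Take any sequence of sample sizes tending to infinity, surfaces in $\mathcal F$, data in $E_n$, and candidates $x$ at points $p$. We claim that, along a subsequence,
$$\limsup r(p,x)\le1/2\qquad\text{or}\qquad\limsup r(p,x)\le\rho(K),\tag{A.7}$$
where the directions of $K$ are limits of the branch directions at interior vertices of these surfaces. In bounding (2.7) we may use any $y$ at bounded distance from $p$, since rounding it to $\mathbb G$ costs $O(1/k)$.

The template $S^0$ of Lemma 1 is accepted, and (A.3) bounds its number of rays. So we may pass to a subsequence as in Lemma 5. Choose $S\in\mathcal A_p$ and $x'\in S$ with $|x-x'|\le\delta$.

In Case I, let $K$ be the union of the rays with the limiting directions $e_i$, and write $v_{S'}$ for the apex of $S'$. The apexes are within $O(1)$ of each other, for the following reasons.

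- For interior stars, (A2) shows that two of the $e_i$ are not parallel. Apply Lemma 5 at the apex for these two rays.
- For boundary stars, the apexes either all equal one corner or all lie on one side of $Q_n$. By (A.3), $e_1$ is not parallel to that side. Apply Lemma 5 for the first ray.

Lemma 5 now gives
$$|(v_{S'}-v_{S''})\times e_i|\le w(e_i)+o(1)\qquad(S',S''\in\mathcal A_p).\tag{A.8}$$
Along a further subsequence, one of two situations occurs.

*Away from an apex.* Suppose that Case II holds, or that Case I holds and $|x'-v_S|\to\infty$. Draw the perpendicular to $S$ at $x'$. By Lemma 5 it meets the corresponding line of each $S'\in\mathcal A_p$ at a point $q_{S'}$ within $O(1)$ of $x'$. This point lies on $S'$ itself; in Case I this is because the apexes are within $O(1)$ of each other.

Lemma 5, applied to each pair $S',S''$, gives $|q_{S'}-q_{S''}|\le1+o(1)$. Let $y$ be the midpoint of the smallest segment containing all these points, which include $q_S=x'$. This choice gives $r(p,x)\le1/2+o(1)$.

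*Near an apex.* Suppose that Case I holds and $|x'-v_S|$ is bounded. Move the origin to $p$. Along a subsequence, the set of apexes converges in Hausdorff distance to a compact set $V$, and $x$ converges to a point $x_\infty\in v_0+K$ with $v_0\in V$. By (A.8), $V$ satisfies (A.4).

For interior stars, let $v_*$ be given by Lemma 6 and put $r_*=\rho(K)$. For boundary stars, $V$ is a single point or lies on a line with an axis direction $e_0$ not parallel to $e_1$. Since $|e_0\times e_1|$ is positive and at least $w(e_1)$, (A.4) shows that $V$ lies in a segment of length at most $1$. Let $v_*$ be its midpoint and put $r_*=1/2$.

In both cases $d_H(v_*+K,v+K)\le r_*$ for all $v\in V$. Choose $y\in v_*+K$ with $|x_\infty-y|\le r_*$. Then $d(y,v+K)\le r_*$ for every $v\in V$, so $r(p,x)\le r_*+o(1)$. This proves (A.7).

The sequence was arbitrary. By (A2) and Lemma 7, it follows that $\hat r\le c(\theta)+o(1)$ on $E_n$, uniformly over $\mathcal F$, provided that a candidate exists. For a fixed surface, $K$ is one of the finitely many $K_v$, so $\hat r\le c_\Gamma+o(1)$. Lemma 7 also gives $c_\Gamma\le c(\theta)$.

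We next compare $\hat r$ with the error. A point $x_0\in n\Gamma$ lies in some square $p+[-1,0]^2$, which contains a point $x\in\mathbb G$ within $1/k$ of $x_0$. By Lemma 1, $x$ is a candidate at $p$. By Lemma 2, its tile is not skipped. Thus candidates exist, and
$$d(x_0,n\hat\Gamma)\le1/k+r(p,x)\le\hat r.$$
Conversely, each $y(p,x)$ is within $r(p,x)=O(1)$ of a point of the accepted template $S^0$. That point lies in $W_p$, so it is within $o(\delta)$ of $n\Gamma$. Hence $n\,d_H(\hat\Gamma,\Gamma)\le\hat r$ on $E_n$. Part (a) follows from (A.2), and part (b) from the Borel–Cantelli lemma.

For part (c), Steps 1 and 2 cost $O(N)$. On $E_n$, every tile more than $5k$ from $n\Gamma$ is skipped, so $O(nk)$ design points remain. At each of them there are $k^{O(1)}$ test sets and pairs $(x,y)$, which can be listed in time $k^{O(1)}$. The number of templates is
$$k^{O(1/\delta)}=\exp\{O((\log k)^2)\}=n^{o(1)}.$$
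Steps 3–5 therefore cost $n^{1+o(1)}=o(N)$. ∎

### A.5 PROOF OF THEOREM 2

The distance $d_H(\hat\Gamma,\Gamma)$ is bounded. So Theorem 1(a) and Remark 2 give $\limsup nR_n\le c(\theta)$.

For the lower bound, take directions $e,e'$ at an angle $\phi\le\pi/2$ and put
$$b=\frac{w(e')e+w(e)e'}{\sin\phi},\qquad\text{so that}\quad|b|=2\rho(e,e').$$
Fix a lattice point $q$ well inside $Q_n$. For $0<s<1$, let $f_s$ be the indicator of the wedge that in pixel units is
$$q+sb+\{ae+a'e':\ a,a'\ge0\}.$$
A lattice point $q+ae+a'e'$ lies in this wedge exactly when $a\sin\phi\ge sw(e')$ and $a'\sin\phi\ge sw(e)$. The first condition does not depend on $s$, because either $w(e')=0$ or $a\sin\phi\in w(e')\mathbb Z$. The same holds for the second. Thus all the $f_s$ give the same distribution of the data.

Since $b\cdot e\ge0$ and $b\cdot e'\ge0$, the apex for $s$ is at distance $(s'-s)|b|$ from the wedge for $s'>s$. The triangle inequality now gives, for every estimator,
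$$\sup_{0<s<1}\,n\,E\,d_H(\tilde\Gamma,\Gamma_s)\ge\rho(e,e').\tag{A.9}$$
So (2.3) cannot be improved uniformly over the translates of any such corner.

For $\theta\le\pi/2$, take $e=(1,0)$ and $e'$ in the direction $(m,1)$, where $m=\lfloor\cot\theta\rfloor$. Then $\phi\ge\theta$ and $b=(m+1,1)$, so $\rho(e,e')=c(\theta)$. Take $q$ nearest to $(n/2,n/4)$. Both rays then meet the boundary transversally and away from the corners. Hence $f_s\in\mathcal F$ for large $n$ if $\kappa_0(\theta)$ is small enough, and $nR_n\ge c(\theta)$.

For $\theta>\pi/2$, the same argument with the indicators of $\{(x,y):ny\ge\lfloor n/2\rfloor+s\}$ gives $nR_n\ge1/2$. ∎

### A.6 PROOF OF THEOREM 3

Sufficiency of (2.2) is Theorem 2. Suppose that $\limsup_{t\to0}\omega(t)\log(1/t)>a>0$. Then $\omega(1/n)\ge a/\log n$ for infinitely many $n$, and we consider only these.

Fix $H>1$, and put $L=8H(\log n)/a$ and $J=\lfloor n/(2L)\rfloor$. With $\varphi(s)=(1-s^2)_+^2$, define
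$$g_\xi(s)=\lfloor n/2\rfloor+H\sum_{j=1}^J\xi_j\,\varphi\Big(\frac sL-2j+1\Big),\qquad\xi\in\{0,1\}^J.$$
Let $f_\xi$ be the indicator of $\{(x,y):ny\le g_\xi(nx)\}$. For large $n$ we have $8H/L\le\omega(L/n)$. By the concavity of $\omega$,
$$|g_\xi'(s)-g_\xi'(s')|\le\frac{8H}L\min\Big\{1,\frac{|s-s'|}L\Big\}\le\omega\Big(\frac{|s-s'|}n\Big).$$
So (A1) holds. The slopes tend to zero uniformly, and hence $f_\xi\in\mathcal F$ if $\kappa_0(\theta)$ is small enough. Once $L\ge H$, the curves for different $\xi$ are at least $H$ pixels apart in Hausdorff distance.

Changing $\xi_j$ changes the surface at $D_j\le(2L+1)H$ design points, and these sets of points are disjoint for different $j$. If $H<2$, only one row is affected, and $D_j\le1+2L\sqrt{H-1}$. Thus $D_j\le\sigma^2\log n$ for large $n$ in either of two situations:

1. $H$ is close enough to $1$, for the given $a$;
2. $H$ is arbitrary and $a>16H^2/\sigma^2$.

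Put the uniform prior on $\xi$, and let $\Phi$ be the standard normal distribution function. The posterior is a product, so the largest probability of recovering $\xi$ exactly is
$$\prod_{j=1}^J\Phi\Big(\frac{\sqrt{D_j}}{2\sigma}\Big)\le\Phi\big(\tfrac12\sqrt{\log n}\big)^J\le(1-n^{-1/2})^J\to0.$$
An estimate with error less than $H/2$ pixels identifies $\xi$. Therefore $\limsup nR_n\ge H/2$. The first situation proves that (2.2) is necessary, and the second proves the last assertion. ∎

### A.7 PROOF OF PROPOSITION 1

Let $x_i=1/4+2^{-i-1}$. For numbers $0<b_i\le4^{-i}$ and for $1\le j\le\infty$, put
$$\psi_j(x)=\sum_{i\le j}b_i(x-x_i)_+^3.$$
Let $f_j$ be the indicator of $\{1/2<y\le1/2+\psi_j(x)\}$. Its jump set $\Gamma_j$ consists of two $C^2$ arcs with a cusp at $(x_j,1/2)$, where $x_\infty=1/4$.

Suppose that $b_1,\dots,b_j$ have been chosen. If $\tilde\Gamma$ is not consistent in probability at $f_j$, we are done. Otherwise choose $n_j>n_{j-1}$ so that $jr_{n_j}\le2^{-j-2}$ and, for $n=n_j$,
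$$P_{f_j}\{d_H(\tilde\Gamma,\Gamma_j)\le2^{-j-2}\}\ge1/2.$$
Require all later $b_i$ to be so small that $f_\infty=f_j$ on the finite design for $n_j$. Only finitely many such requirements are imposed on each $b_i$.

For $n=n_j$, the data then have the same distribution under $f_\infty$ as under $f_j$. With probability at least $1/2$, $\tilde\Gamma$ lies in $\{x\ge1/4+2^{-j-2}\}$. Since $\Gamma_\infty$ contains $(1/4,1/2)$, on this event $d_H(\tilde\Gamma,\Gamma_\infty)\ge jr_{n_j}$. Letting $j\to\infty$ completes the proof. ∎

## REFERENCES

Bengs, V., Eulert, M., and Holzmann, H. (2019), "Asymptotic Confidence Sets for the Jump Curve in Bivariate Regression Problems," *Journal of Multivariate Analysis*, 173, 291–312.

Davies, P.L., and Kovac, A. (2001), "Local Extremes, Runs, Strings and Multiresolution," *The Annals of Statistics*, 29, 1–65.

Donoho, D.L. (1999), "Wedgelets: Nearly Minimax Estimation of Edges," *The Annals of Statistics*, 27, 859–897.

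Dorst, L., and Smeulders, A.W.M. (1984), "Discrete Representation of Straight Lines," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 6, 450–463.

Frick, K., Munk, A., and Sieling, H. (2014), "Multiscale Change Point Inference," *Journal of the Royal Statistical Society*, Ser. B, 76, 495–580.

Garlipp, T., and Müller, C.H. (2007), "Robust Jump Detection in Regression Surface," *Sankhyā*, 69, 55–86.

Hall, P., and Raimondo, M. (1997), "Approximating a Line Thrown at Random Onto a Grid," *The Annals of Applied Probability*, 7, 648–665.

——— (1998), "On Global Performance of Approximations to Smooth Curves Using Gridded Data," *The Annals of Statistics*, 26, 2206–2217.

Havelock, D.I. (1989), "Geometric Precision in Noise-Free Digital Images," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 11, 1065–1075.

Henneuse, H. (2024), "A Geometric Approach for Multivariate Jumps Detection," arXiv:2410.03231.

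Hoeffding, W. (1963), "Probability Inequalities for Sums of Bounded Random Variables," *Journal of the American Statistical Association*, 58, 13–30.

Kang, Y., and Qiu, P. (2014), "Jump Detection in Blurred Regression Surfaces," *Technometrics*, 56, 539–550.

Kim, K., and Ohn, I. (2026), "Rate-Optimal Neural Boundary Detection From Unlabeled Noisy Images," arXiv:2606.00715.

Korostelev, A.P., and Tsybakov, A.B. (1993), *Minimax Theory of Image Reconstruction*, Lecture Notes in Statistics, vol. 82, New York: Springer-Verlag.

Micchelli, C.A., and Rivlin, T.J. (1977), "A Survey of Optimal Recovery," in *Optimal Estimation in Approximation Theory*, New York: Plenum, 1–54.

Müller, H.G., and Song, K.S. (1994), "Maximin Estimation of Multidimensional Boundaries," *Journal of Multivariate Analysis*, 50, 265–281.

Qiu, P. (2002), "A Nonparametric Procedure to Detect Jumps in Regression Surfaces," *Journal of Computational and Graphical Statistics*, 11, 799–822.

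Qiu, P., and Yandell, B. (1997), "Jump Detection in Regression Surfaces," *Journal of Computational and Graphical Statistics*, 6, 332–354.

Svane, H., and du Plessis, A. (2019), "Reconstruction of r-Regular Objects From Trinary Images," arXiv:1903.10942.

Verbin, D., and Zickler, T. (2020), "Field of Junctions: Extracting Boundary Structure at Low SNR," arXiv:2011.13866.

Wang, Y. (1998), "Change Curve Estimation via Wavelets," *Journal of the American Statistical Association*, 93, 163–172.
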